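\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{definition}[teo]{Definition}
\newtheorem{rmk}[teo]{Remark}

\def\R{\mathbb R}
\def\cB{\mathcal B}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{\LARGE \bf An elementary time domain proof of stability for a fast
transport system coupled with a slow ODE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a linear system of transport equations with constant positive
speeds of order $1/\varepsilon$, coupled through its boundary with a linear
ODE. Arias, Marx, and Mazanti proved by spectral methods that the coupled
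system is exponentially stable for small $\varepsilon$ whenever its reduced
order and boundary-layer systems are exponentially stable. We give a short
proof of this theorem that needs neither the spectrum of the PDE nor a
Lyapunov functional. Integrating the PDE in space removes the boundary trace
from the ODE, and following characteristics bounds the state of the PDE by
that of the ODE. The two resulting inequalities form a loop with gain of
order $\varepsilon$. The argument is the same in every $L^p$ space and in
$C^0$. Under the same hypotheses, it gives an explicit threshold for
$\varepsilon$ and an error of order $\varepsilon$ between the slow state and
its reduced order approximation.
\end{abstract}

\section{INTRODUCTION}

When a system has a fast part and a slow part, one would like to study each
of them separately. The singular perturbation method does so by means of a
\emph{reduced order system}, in which the fast part is at equilibrium, and a
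\emph{boundary-layer system}, in which the slow part is frozen. For linear
ODEs, exponential stability of these two systems passes to the original one
once the time scales are far enough apart \cite{KKO}. In infinite dimension
this principle may fail, for instance for a fast ODE coupled with a slow
hyperbolic PDE \cite{CP,TM}.

This note concerns the opposite configuration, namely
\begin{equation}
\label{full}
\left\{
\begin{aligned}
& \dot z(t) = A z(t) + B y(1,t), \\
& \varepsilon y_t(x,t) + \Lambda y_x(x,t) = 0, \\
& y(0,t) = G_1 y(1,t) + G_2 z(t), \\
& z(0) = z_0, \quad y(x,0) = y_0(x),
\end{aligned}
\right.
\end{equation}
for $t>0$ and $x\in(0,1)$. Here $z(t)\in\R^n$, $y(x,t)\in\R^m$,
$\varepsilon>0$, and $A,B,G_1,G_2$ are constant real matrices. As in
\cite{AMM}, we assume throughout that
$\Lambda=\operatorname{diag}(\lambda_1,\dotsc,\lambda_m)$ with all
$\lambda_i>0$ and that $I_m-G_1$ is invertible.

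Tang and Mazanti \cite{TM} obtained the $L^2$ exponential stability of
\eqref{full} for small $\varepsilon$ from that of the reduced order system
and a matrix inequality on $G_1$ and $\Lambda$. Arias, Marx, and Mazanti
\cite{AMM} replaced this inequality by the weaker assumption that the
boundary-layer system is exponentially stable. Their proof locates the roots
of a characteristic function, and it depends on the spectral theory of
neutral delay equations. Our purpose is to prove their theorem with only the
method of characteristics and the variation of constants formula for an ODE.

The ingredients have earlier sources. The change of variables in
Lemma~\ref{lem:slow} comes from the forwarding method \cite{MP,TJ}. It was
used in singular perturbation problems by Marx and Cerpa \cite{MC} for a
Korteweg--de Vries equation, and by Marx \cite{Marx} for systems in Hilbert
spaces, in both cases as part of a Lyapunov functional. Lemma~\ref{lem:fast}
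is an input-to-state stability (ISS) estimate; see \cite{ABP,BCH} for
estimates of this type for difference equations and hyperbolic systems.
Treating singular perturbations by ISS estimates along trajectories goes back
at least to \cite{CT}, and exponential weights are a classical device in
small-gain arguments \cite{DV}. What we add is the observation that these
ideas, put together, prove the theorem of \cite{AMM} under its exact
hypotheses and with no Lyapunov functional to construct.

Section~\ref{sec:prelim} introduces the two subsystems and fixes the notions
of solution and stability. Section~\ref{sec:main} states and proves the
theorem. The proof is compared with earlier ones in Section~\ref{sec:comp}
and illustrated in Section~\ref{sec:ex}, and Section~\ref{sec:concl} contains
final comments.

\smallskip
\noindent\emph{Notation.} We write $\abs{\cdot}$ for the maximum norm of a
vector and for the induced norm of a matrix, and $\lambda_{\min}$,
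$\lambda_{\max}$ for the smallest and largest $\lambda_i$. The letter $\cB$
stands for one of the spaces $L^p(0,1;\R^m)$, $1\le p\le\infty$, or
$C^0([0,1];\R^m)$. The norm $\norm{\varphi}$ of $\varphi\in\cB$ is the $L^p$
norm of $x\mapsto\abs{\varphi(x)}$, with $p=\infty$ for $C^0$. Thus
\begin{equation}
\label{norms}
\int_0^1\abs{\varphi(x)}\,dx \le \norm{\varphi}
\le \esssup_{x\in(0,1)}\abs{\varphi(x)}.
\end{equation}
Vectors of $\R^m$ are identified with constant functions, and $y(t)$ means
$y(\cdot,t)$.

\section{PRELIMINARIES}
\label{sec:prelim}

\subsection{Singular perturbation method}

Set
\[
H=(I_m-G_1)^{-1}G_2, \qquad A_0=A+BH.
\]
If $z$ is held constant, the PDE in \eqref{full} has the equilibrium $y=Hz$.
Substituting it into the ODE gives the reduced order system
\begin{equation}
\label{ros}
\dot{\bar z}(t)=A_0\bar z(t), \qquad \bar z(0)=z_0.
\end{equation}
The deviation from this equilibrium, in the fast time $\tau=t/\varepsilon$
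and with $z$ frozen at $z_0$, obeys the boundary-layer system
\begin{equation}
\label{bls}
\left\{
\begin{aligned}
& \bar y_\tau(x,\tau)+\Lambda\bar y_x(x,\tau)=0, \\
& \bar y(0,\tau)=G_1\bar y(1,\tau), \\
& \bar y(x,0)=y_0(x)-Hz_0.
\end{aligned}
\right.
\end{equation}

\subsection{Well-posedness}

We use the usual solutions along characteristics (see
\cite[Section~II]{AMM} and \cite{BC}). The PDE in \eqref{full} means that
\begin{equation}
\label{char}
y_i(x,t)=u_i(t-\varepsilon x/\lambda_i), \qquad i=1,\dotsc,m,
\end{equation}
where $u_i\colon[-\varepsilon/\lambda_i,\infty)\to\R$ is locally in $L^p$, or
continuous if $\cB=C^0$. This also defines the traces at $x=0$ and $x=1$. The
function $z$ is locally absolutely continuous, and the ODE and the boundary
condition hold for almost every $t$.

Solutions exist and are unique by the method of steps. Indeed, $y_0$
determines each $u_i$ for negative times. A solution known up to time $t_0$
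determines $y(1,\cdot)$ up to time $t_0+\varepsilon/\lambda_{\max}$. The ODE
then gives $z$, and the boundary condition gives the $u_i$, up to that time.
By \eqref{char}, $t\mapsto\norm{y(t)}$ is bounded on bounded intervals. The
same discussion applies to \eqref{bls}.

When $\cB=C^0$, initial data are always required to satisfy the boundary
condition. For \eqref{full} this reads $y_0(0)=G_1y_0(1)+G_2z_0$. Since
$G_2=(I_m-G_1)H$, it is equivalent to the corresponding condition
$\bar y(0,0)=G_1\bar y(1,0)$ for \eqref{bls}.

\subsection{Exponential stability}

System \eqref{ros} is exponentially stable when every eigenvalue of $A_0$ has
negative real part. For the other two systems we use the following
definition.

\begin{definition}
System \eqref{bls} is exponentially stable in $\cB$ if there are $C_0,\nu>0$
such that all its solutions in $\cB$ satisfy
\begin{equation}
\label{bls-stab}
\norm{\bar y(\tau)}\le C_0e^{-\nu\tau}\norm{\bar y(0)}, \qquad \tau\ge0.
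\end{equation}
System \eqref{full} is exponentially stable in $\R^n\times\cB$ if there are
$C,\alpha>0$ such that all its solutions in that space satisfy, for $t\ge0$,
\begin{equation}
\label{full-stab}
\abs{z(t)}+\norm{y(t)}\le Ce^{-\alpha t}\bigl(\abs{z_0}+\norm{y_0}\bigr).
\end{equation}
\end{definition}

These properties are known not to depend on $\cB$, so \cite{AMM} calls a
system exponentially stable if it is so in one, or equivalently all, of these
spaces. Our proof does not use this equivalence: it works in whichever space
is given. See also Remark~\ref{rmk:spaces}.

\section{MAIN RESULT}
\label{sec:main}

With the convention just recalled, the following statement is the main
theorem of \cite{AMM}.

\begin{teo}
\label{thm}
Let $\cB$ be $C^0([0,1];\R^m)$ or $L^p(0,1;\R^m)$, $1\le p\le\infty$. If
\eqref{ros} is exponentially stable and \eqref{bls} is exponentially stable
in $\cB$, then there is $\varepsilon_\ast>0$ such that \eqref{full} is
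exponentially stable in $\R^n\times\cB$ for all
$\varepsilon\in(0,\varepsilon_\ast]$.
\end{teo}

The idea is that $y$ acts on the reduced dynamics with a gain of order
$\varepsilon$, while $z$ acts on $y$ with a gain bounded independently of
$\varepsilon$. This leads to a quantitative statement, which contains
Theorem~\ref{thm}.

\begin{prop}
\label{prop}
Under the hypotheses of Theorem~\ref{thm}, let $\alpha>0$ be such that all
eigenvalues of $A_0$ have real part less than $-\alpha$. There are
$\varepsilon_\ast,C>0$ such that, for all
$\varepsilon\in(0,\varepsilon_\ast]$ and $t\ge0$, every solution of
\eqref{full} in $\R^n\times\cB$ satisfies \eqref{full-stab} and
\begin{equation}
\label{tikhonov}
\abs{z(t)-\bar z(t)}\le
C\varepsilon e^{-\alpha t}\bigl(\abs{z_0}+\norm{y_0}\bigr).
\end{equation}
\end{prop}

We need one lemma for each of the two gains. The first is an exact identity.
For $\varphi\in\cB$, define
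\[
K\varphi=B(I_m-G_1)^{-1}\Lambda^{-1}\int_0^1\varphi(x)\,dx.
\]
By \eqref{norms}, $\abs{K\varphi}\le\kappa\norm{\varphi}$ with
$\kappa=\abs{B(I_m-G_1)^{-1}\Lambda^{-1}}$.

\begin{lem}
\label{lem:slow}
Along every solution of \eqref{full}, the function $\xi=z+\varepsilon Ky$ is
locally absolutely continuous and $\dot\xi=A_0z$.
\end{lem}

\begin{proof}
By \eqref{char},
\[
\frac{\varepsilon}{\lambda_i}\int_0^1y_i(x,t)\,dx
=\int_{t-\varepsilon/\lambda_i}^{t}u_i(s)\,ds.
\]
The right-hand side is locally absolutely continuous, with derivative
$y_i(0,t)-y_i(1,t)$. The boundary condition gives
$y(0,t)-y(1,t)=(I_m-G_1)(Hz(t)-y(1,t))$. Hence
\[
\frac{d}{dt}\,\varepsilon Ky(t)=BHz(t)-By(1,t).
\]
Adding the ODE of \eqref{full} cancels the trace and leaves $(A+BH)z(t)$.
\end{proof}

The second lemma compares \eqref{full} with \eqref{bls} over a bounded
interval of fast time.

\begin{lem}
\label{lem:fast}
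Assume \eqref{bls-stab} and let $T>0$. There is $c_1\ge0$, independent of
$\varepsilon$, such that every solution of \eqref{full} in $\R^n\times\cB$
satisfies
\[
\norm{y(t)}\le C_0e^{-\nu(t-t_0)/\varepsilon}\norm{y(t_0)}
+c_1\max_{[t_0,t]}\abs{z}
\]
whenever $0\le t_0\le t\le t_0+\varepsilon T$.
\end{lem}

\begin{proof}
By time invariance, we may take $t_0=0$. Let $\zeta=\max_{[0,t]}\abs{z}$, let
$\bar y$ solve \eqref{bls}, and put
\[
v(x,\tau)=y(x,\varepsilon\tau)-Hz_0-\bar y(x,\tau).
\]
Then $v_\tau+\Lambda v_x=0$, $v(\cdot,0)=0$, and
\[
v(0,\tau)=G_1v(1,\tau)+G_2\bigl(z(\varepsilon\tau)-z_0\bigr).
\]
Write $v_i(x,\tau)=w_i(\tau-x/\lambda_i)$, with $w=0$ on $(-\infty,0)$. For
$\sigma\le t/\varepsilon$, set
$\mu(\sigma)=\esssup_{\tau<\sigma}\abs{w(\tau)}$. Then $\mu(\sigma)=0$ for
$\sigma\le0$, and the boundary condition yields
\[
\mu(\sigma)\le\abs{G_1}\,\mu(\sigma-1/\lambda_{\max})+2\abs{G_2}\zeta.
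\]
Since $t/\varepsilon\le T$, applying this inequality
$N=\lceil\lambda_{\max}T\rceil$ times and using \eqref{norms} gives
\[
\norm{v(t/\varepsilon)}\le\mu(t/\varepsilon)\le\gamma\zeta,
\qquad \gamma=2\abs{G_2}\sum_{k=0}^{N-1}\abs{G_1}^k.
\]
Now $y(t)=\bar y(t/\varepsilon)+Hz_0+v(t/\varepsilon)$ and
$\norm{\bar y(0)}\le\norm{y_0}+\abs{H}\zeta$. By \eqref{bls-stab}, the claim
holds with $c_1=(1+C_0)\abs{H}+\gamma$.
\end{proof}

It remains to close the loop.

\smallskip
{\renewcommand{\proof}{\noindent\hspace{2em}{\itshape Proof of
Proposition~\ref{prop}: }}
\begin{proof}
Choose $\beta>\alpha$ and $C_1$ with $\abs{e^{tA_0}}\le C_1e^{-\beta t}$ for
$t\ge0$. Choose $T>0$ with $C_0e^{-\nu T}\le\frac14$, take $c_1$ from
Lemma~\ref{lem:fast}, and set
\begin{equation}
\label{threshold}
c_2=\kappa\Bigl(1+C_1+\frac{C_1\abs{A_0}}{\beta-\alpha}\Bigr),
\quad
\varepsilon_\ast=\frac{1}{2\alpha T+8c_1c_2}.
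\end{equation}
Let $0<\varepsilon\le\varepsilon_\ast$, so that
$e^{\alpha\varepsilon T}\le2$ and $2\varepsilon c_1c_2\le\frac14$. Fix a
solution and a time $t_1>0$, and consider the finite quantities
\[
Y=\sup_{0\le t\le t_1}e^{\alpha t}\norm{y(t)}, \qquad
Z=\sup_{0\le t\le t_1}e^{\alpha t}\abs{z(t)}.
\]

By Lemma~\ref{lem:slow}, $\dot\xi=A_0\xi-\varepsilon A_0Ky$. Variation of
constants gives
\begin{multline*}
z(t)-\bar z(t)=\varepsilon e^{tA_0}Ky_0-\varepsilon Ky(t)\\
-\varepsilon\int_0^te^{(t-s)A_0}A_0Ky(s)\,ds.
\end{multline*}
Since $\abs{Ky(s)}\le\kappa e^{-\alpha s}Y$ on $[0,t_1]$, we obtain on this
interval
\begin{equation}
\label{slow}
e^{\alpha t}\abs{z(t)-\bar z(t)}\le\varepsilon c_2Y,
\quad\text{so}\quad
Z\le C_1\abs{z_0}+\varepsilon c_2Y.
\end{equation}

Next, for $t\in[0,t_1]$, apply Lemma~\ref{lem:fast} with
$t_0=\max\{0,t-\varepsilon T\}$ and multiply by
$e^{\alpha t}\le2e^{\alpha t_0}$. The first term on the right becomes at most
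$2C_0\norm{y_0}$ if $t\le\varepsilon T$, and at most
$2C_0e^{-\nu T}Y\le Y/2$ otherwise. The second becomes at most $2c_1Z$. Thus
\begin{equation}
\label{fast}
Y\le2C_0\norm{y_0}+\tfrac12Y+2c_1Z.
\end{equation}

Inserting \eqref{slow} into \eqref{fast} gives
$Y\le2C_0\norm{y_0}+2c_1C_1\abs{z_0}+\frac34Y$, that is,
\[
Y\le8C_0\norm{y_0}+8c_1C_1\abs{z_0}.
\]
This bound depends neither on $t_1$ nor on $\varepsilon$. Together with
\eqref{slow}, it proves \eqref{full-stab} and \eqref{tikhonov}.
\end{proof}
}

The proof of Theorem~\ref{thm} is complete. The next remark is not needed for
it. It shows that passing from one space to another is also elementary.

\begin{rmk}
\label{rmk:spaces}
If \eqref{bls-stab} holds in one space $\cB$, then it holds in all of them
with a common pair of constants. This is essentially
\cite[Corollary~4.11]{CMS}, and we recall the reason. Let $\varphi=\bar y(0)$,
extended by zero outside $(0,1)$. Following characteristics back to time $0$
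gives, for almost every $x$,
\[
\bar y_i(x,\tau)=\sum_{j,\theta}a_{ij\theta}\,
\varphi_j\bigl(\lambda_j(x/\lambda_i+\theta-\tau)\bigr).
\]
Here the $a_{ij\theta}$ are constants, and $\theta$ runs over the distinct
numbers $\sum_lk_l/\lambda_l$ with integers
$0\le k_l\le1+\lambda_{\max}\tau$. Fix $\tau$, discard the terms whose
argument is outside $(0,1)$ for all $x\in(0,1)$, and let
$L=\lambda_{\max}/\lambda_{\min}$. Given a remaining term, take for
$\varphi_j$ a narrow continuous bump, compactly supported in the part of
$(0,1)$ covered by its argument, and set the other components to zero.
Different values of $\theta$ then give disjoint supports, so
\eqref{bls-stab} forces $\abs{a_{ij\theta}}\le LC_0e^{-\nu\tau}$. Summing the
terms, we get in each of the spaces
\[
\norm{\bar y(\tau)}\le
m^2L^2(2+\lambda_{\max}\tau)^mC_0e^{-\nu\tau}\norm{\bar y(0)},
\]
which proves the claim with rate $\nu/2$. The constants in
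Proposition~\ref{prop} depend on $\cB$ only through $C_0$ and $\nu$. Hence
one pair $(\varepsilon_\ast,C)$ serves for all the spaces at once.
\end{rmk}

\section{COMPARISON WITH THE SPECTRAL AND LYAPUNOV APPROACHES}
\label{sec:comp}

The proof in \cite{AMM} starts from the characterization of the exponential
stability of \eqref{full} and \eqref{bls} by the roots of their
characteristic functions \cite[Theorems~3.5 and 3.14]{BC}. This is a
substantial result, since the growth rate of a general semigroup is not
determined by the spectrum of its generator. The proof then factors the
characteristic function of \eqref{full} by a Schur complement, bounds one
factor from below using a theorem on exponential polynomials \cite{AH},
confines the relevant roots of the other to a disk, and ends with a
compactness argument. None of these steps is needed in
Section~\ref{sec:main}. In addition, we obtain the threshold
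\eqref{threshold}, a constant $C$ that is uniform in $\varepsilon$, and the
Tikhonov-type estimate \eqref{tikhonov}. We make no claim that the threshold
is sharp.

The location of the roots established in \cite{AMM} follows from
Proposition~\ref{prop}. A root $s$ of the characteristic function of
\eqref{full} corresponds to a nonzero smooth complex solution of the form
$e^{st}(z_0,y_0)$. Apply the proposition to its real and imaginary parts,
with an admissible rate slightly larger than $\alpha$. This gives
$\Real s<-\alpha$ for all roots, for all sufficiently small $\varepsilon$.

The Lyapunov proof of \cite{TM} requires a matrix inequality that is strictly
stronger than the stability of \eqref{bls}, as shown in
\cite[Section~IV]{AMM}. The work closest to ours is \cite[Theorem~1]{Marx}.
It covers a general class of fast systems in Hilbert spaces and uses the
abstract form of the variable $\xi$, but it assumes that the fast system has
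a coercive quadratic ISS Lyapunov functional. To derive Theorem~\ref{thm} in
$L^2$ from it, one must place \eqref{full} in the framework of regular linear
systems and construct such a functional from \eqref{bls-stab}. Here the
finite iteration in Lemma~\ref{lem:fast} replaces both tasks, and it applies
in every $\cB$.

\section{ILLUSTRATION}
\label{sec:ex}

The two mechanisms can be seen by hand in the example of
\cite[Sections~IV and V]{AMM}, for which the matrix inequality of \cite{TM}
fails. There $n=1$, $m=2$, $A=2$, $B=\begin{bmatrix}1&2\end{bmatrix}$, and
\[
G_1=\begin{bmatrix}1&-2\\ \frac14&-\frac12\end{bmatrix},\quad
G_2=\begin{bmatrix}-1\\0\end{bmatrix},\quad
\Lambda=\begin{bmatrix}1&0\\0&\frac12\end{bmatrix}.
\]
We find $A_0=-2$, and Lemma~\ref{lem:slow} reads
\[
\frac{d}{dt}\Bigl(z+\varepsilon\int_0^1(4y_1-8y_2)\,dx\Bigr)=-2z.
\]
For \eqref{bls}, let $f(\tau)=\bar y_1(0,\tau)$. The boundary condition gives
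$\bar y_2(0,\tau)=f(\tau)/4$ for $\tau>0$, and then
$f(\tau)=f(\tau-1)-\frac12f(\tau-2)$ for $\tau>2$. It follows that
$f(\tau+4)=-f(\tau)/4$ for $\tau>0$, so
$\bar y(\tau+4)=-\bar y(\tau)/4$ for $\tau\ge2$. Thus \eqref{bls-stab} holds
in every $\cB$. By Proposition~\ref{prop}, for each $\alpha\in(0,2)$, the
estimates \eqref{full-stab} and \eqref{tikhonov} hold once $\varepsilon$ is
small enough.

\section{CONCLUSION}
\label{sec:concl}

We have given an elementary proof of the theorem of \cite{AMM}: exponential
stability of \eqref{ros} and \eqref{bls} implies that of \eqref{full} for
small $\varepsilon$, in $C^0$ and in every $L^p$. The transport equation
enters only through its integral over $(0,1)$ and its finite speed of
propagation, and the conclusion comes from the two scalar inequalities
\eqref{slow} and \eqref{fast}.

\begin{thebibliography}{99}

\bibitem{AMM}
G.~Arias, S.~Marx, and G.~Mazanti, ``Frequency domain approach for the
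stability analysis of a fast hyperbolic PDE coupled with a slow ODE,'' in
\emph{Proc. 62nd IEEE Conf. Decision and Control}, 2023, pp.~1949--1954.
arXiv:2304.01977.

\bibitem{ABP}
J.~Auriol and D.~Bresch-Pietri, ``On input-to-state stability of linear
difference equations and its characterization with a Lyapunov functional,''
in \emph{Proc. IFAC World Congress}, Yokohama, 2023.

\bibitem{AH}
C.~E. Avellar and J.~K. Hale, ``On the zeros of exponential polynomials,''
\emph{J. Math. Anal. Appl.}, vol.~73, pp.~434--452, 1980.

\bibitem{BC}
G.~Bastin and J.-M. Coron, \emph{Stability and Boundary Stabilization of 1-D
Hyperbolic Systems}. Birkh\"auser, 2016.

\bibitem{BCH}
G.~Bastin, J.-M. Coron, and A.~Hayat, ``Input-to-state stability in sup norms
for hyperbolic systems with boundary disturbances,'' \emph{Nonlinear Anal.},
vol.~208, 112300, 2021.

\bibitem{CP}
E.~Cerpa and C.~Prieur, ``Effect of time scales on stability of coupled
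systems involving the wave equation,'' in \emph{Proc. 56th IEEE Conf.
Decision and Control}, 2017, pp.~1236--1241.

\bibitem{CMS}
Y.~Chitour, G.~Mazanti, and M.~Sigalotti, ``Stability of non-autonomous
difference equations with applications to transport and wave propagation on
networks,'' \emph{Netw. Heterog. Media}, vol.~11, pp.~563--601, 2016.

\bibitem{CT}
P.~D. Christofides and A.~R. Teel, ``Singular perturbations and
input-to-state stability,'' \emph{IEEE Trans. Automat. Control}, vol.~41,
pp.~1645--1650, 1996.

\bibitem{DV}
C.~A. Desoer and M.~Vidyasagar, \emph{Feedback Systems: Input-Output
Properties}. Academic Press, 1975.

\bibitem{KKO}
P.~Kokotovi\'c, H.~K. Khalil, and J.~O'Reilly, \emph{Singular Perturbation
Methods in Control: Analysis and Design}. SIAM, 1999.

\bibitem{Marx}
S.~Marx, ``A singular perturbation result for infinite-dimensional coupled
systems,'' arXiv:2403.11596, 2024. We cite the version with this title;
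another version is entitled ``Coercive ISS-Lyapunov functionals for regular
infinite-dimensional systems and applications.''

\bibitem{MC}
S.~Marx and E.~Cerpa, ``Singular perturbation analysis for a coupled KdV-ODE
system,'' \emph{IEEE Trans. Automat. Control}, 2024. arXiv:2211.04103.

\bibitem{MP}
F.~Mazenc and L.~Praly, ``Adding integrations, saturated controls, and
stabilization for feedforward systems,'' \emph{IEEE Trans. Automat. Control},
vol.~41, pp.~1559--1578, 1996.

\bibitem{TM}
Y.~Tang and G.~Mazanti, ``Stability analysis of coupled linear ODE-hyperbolic
PDE systems with two time scales,'' \emph{Automatica}, vol.~85, pp.~386--396,
2017.

\bibitem{TJ}
A.~Terrand-Jeanne, V.~Andrieu, V.~Dos Santos Martins, and C.-Z. Xu, ``Adding
integral action for open-loop exponentially stable semigroups and application
to boundary control of PDE systems,'' \emph{IEEE Trans. Automat. Control},
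vol.~65, pp.~4481--4492, 2020.

\end{thebibliography}

\end{document}
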